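# Additive Experts from Random Initialization: Global Recovery in Mixture-of-Experts Models without Spare Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-layer Mixture-of-Experts (MoE) model with squared loss, experts with orthogonal outputs affect the loss additively. Recent work proves that gradient flow recovers orthogonal linear teachers if it starts close to them. We prove recovery from Gaussian initialization, for any number $N$ of clusters and with exactly $N$ experts. The result applies when the cluster noise is small, the inputs have a large common offset, and the router learns slowly. First, we show that training pairs experts with clusters by the maximum-weight matching of the initial router logits. For generic cluster centers, the experts eventually stay close to their teachers. Second, when the distances between centers are comparable, the router and the experts converge exactly. Output cosine and interaction then vanish at the same exponential rate as the parameter error. Finally, without the offset, we obtain exact recovery from arbitrary initial experts and a wide range of initial routers. None of these results uses a load-balancing term, injected noise, or pruning.

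## 1 Introduction

An MoE layer combines several experts with weights chosen by a router. Anonymous (2027) observes that in pretrained MoE language models, the loss change from deleting two experts is close to the sum of the two individual changes. That paper explains this additivity in a single-layer model with Gaussian clusters and orthogonal linear teachers. Its Theorem 4.1 states that gradient flow started in a small ball around the teacher solution converges to it, so that the interaction between experts disappears.

In such a ball the experts are already specialized and nearly orthogonal. A random router is very different. For orthogonal cluster centers, it sends the $N$ centers to $N$ distinct experts with probability only $N!/N^N$, and about $N/e$ experts are the first choice of no cluster. Existing analyses of joint training avoid this difficulty by supplying more experts than clusters. This leaves a basic question:

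*Can the squared loss alone turn $N$ randomly initialized experts into the $N$ teachers?*

First, we show that training resolves collisions between clusters. A common offset in the inputs lets the router act as if it had biases. We prove that these biases move until the router implements the maximum-weight matching of its initial logits. The experts then approach their teachers and remain near them (Theorem 3.1(a)).

Second, we follow the trajectory to its limit. If the squared distances between centers differ by a factor below $4/3$, all parameters converge to the teacher solution (Theorem 3.1(b)). The output cosine decays at the rate of the parameter error, whereas the earlier bound has half that exponent.

Finally, we remove the offset. Recovery then holds from arbitrary experts whenever the initial router ranks a different expert first at each center and its scale lies in a wide interval (Theorem 3.2).

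## 2 Background and Related Work

The closest result is the local theorem of Anonymous (2027), whose model and interaction measures we adopt. Fruytier et al. (2025) give local guarantees for EM. Rastegar (2026) studies symmetry breaking for two experts by linearization. Xu et al. (2026) prove convergence of joint softmax training toward a single common target.

Global guarantees for joint or alternating training rely on overparameterization. Chen et al. (2022), Kawata et al. (2025), and Liao & Kyrillidis (2025) use at least order $N\log N$ experts, so that each teacher is covered at initialization. The last of these works reaches exact recovery after pruning. Candocia et al. (2026) treat linear experts on separated Gaussian clusters. They run gradient EM on the likelihood with order $N\log N$ experts, gates drawn from the data, and a least-squares warm start. They obtain polynomial iteration bounds down to an exponentially small error. Makkuva et al. (2019; 2020) need no spare experts, but use tensor methods or specially designed losses. For Gaussian mixtures with the exact number of components, randomly initialized EM can fail with high probability (Jin et al., 2016). To our knowledge, Theorem 3.1 is the first exact recovery guarantee for joint gradient flow on the squared loss with a softmax router, random initialization, and exactly $N$ experts for general $N$.

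Several ideas in our proof have precedents. Eliminating the experts is variable projection (Golub & Pereyra, 1973), which we justify by separating time scales as in Marion & Berthier (2023). Assignment problems and router biases are used to enforce balanced loads (Lewis et al., 2021; Wang et al., 2024; Han & Zhong, 2025). Here the matching comes from the task loss itself. Our comparison of biases uses the ratio structure familiar from rational approximation (Cheney & Loeb, 1961), and our treatment of vanishing routing weights is in the spirit of Agarwal et al. (2021). We also use the path-length argument of Łojasiewicz (1963) and, like Candocia et al. (2026), test the gradient against the direction to the true parameters.

## 3 Global Recovery in the Single-Layer MoE

A sample has a uniform cluster index $c\in\{1,\dots,N\}$, with $N\ge2$, an input $x\sim\mathcal N(\mu_c,\sigma^2I_d)$, and the target $T_cx$. All centers have norm $M$. The student and its loss are

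$$s_i(x)=\frac{e^{r_i^\top x}}{\sum_je^{r_j^\top x}},\qquad y_\theta(x)=\sum_{i=1}^Ns_i(x)W_ix,\qquad \mathcal L(\theta)=\tfrac12\mathbb E|y_\theta(x)-T_cx|^2 .$$

Here $\theta=(W,R)$, the matrix $R$ has rows $r_i^\top$, and $|\cdot|$ is the Euclidean or Frobenius norm. Both blocks are trained simultaneously by

$$\dot W=-\nabla_W\mathcal L,\qquad \dot R=-\eta\nabla_R\mathcal L,\qquad 0<\eta\le1. \tag{3.1}$$

The mean router row is conserved and does not affect predictions, so we always subtract it. For a permutation $\pi$, the teacher solution $\theta^*_\pi$ has $W_{\pi(c)}=T_c$ and $r_{\pi(c)}=(\mu_c-\bar\mu)/\sigma^2$, where $\bar\mu$ is the mean center. It computes $y^*(x)=\mathbb E[T_cx\mid x]$ and hence minimizes $\mathcal L$.

The model *with offset $H$* has one more input coordinate, an independent $\mathcal N(H,\sigma^2)$ variable on which the teachers have zero weight. This is again an instance of the model above. Moreover, multiplying the teachers and experts by $\sqrt\eta$ turns (3.1) into gradient flow with equal learning rates. Both modifications therefore stay within the setting of Anonymous (2027).

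Let $\delta_{i,c}$ and $\delta_{ij,c}$ be the changes in the loss on cluster $c$ when the contribution $s_iW_ix$, or those of both $i$ and $j$, are deleted. Expanding the square gives the interaction

$$\delta_{ij,c}-\delta_{i,c}-\delta_{j,c}=\mathbb E_{x|c}\big[s_is_j\langle W_ix,W_jx\rangle\big]. \tag{3.2}$$

The absolute interaction $\mathcal I_{\rm abs}$ averages the magnitude of (3.2) over pairs and clusters. The normalized interaction $\mathcal I_{\rm norm}$ divides this by the average of $|\delta_{i,c}|+|\delta_{j,c}|$. The output cosine $\mathcal C$ averages $\mathbb E|\cos(W_ix,W_jx)|$ over pairs.

**Assumption 3.1 (Orthogonal teachers and generic centers).** *The centers are affinely independent. For $i\ne c$, we have $T_i^\top T_c=0$, and the vectors $T_i\mu_i$ and $T_i\mu_c$ are linearly independent.*

For orthogonal teachers of rank at least two and $d\ge N-1$, this holds for almost every choice of centers. Write $\Delta_{ij}=|\mu_i-\mu_j|$, with extremes $\Delta_{\min}$ and $\Delta_{\max}$ over $i\ne j$.

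**Assumption 3.2 (Comparable distances).** $\Delta_{\max}^2<\frac43\Delta_{\min}^2$.

This holds, for example, if all cosines between distinct centers are below $1/7$ in magnitude, as is typical for random centers in high dimension.

### 3.1 Training from Gaussian Initialization Recovers the Teachers

Let $\Gamma\in\mathbb R^{N\times d}$ have independent standard Gaussian entries and rows $\Gamma_i^\top$. We initialize the router at $\rho\Gamma$, with zero weights on the offset coordinate. The initial experts may have any fixed distribution, for instance a Gaussian of any variance. Almost surely there is a unique matching

$$\pi=\arg\max_{\pi'\in S_N}\sum_c\Gamma_{\pi'(c)}^\top\mu_c. \tag{3.3}$$

**Theorem 3.1 (Global recovery of orthogonal outputs).** *Fix centers and teachers satisfying Assumption 3.1, and let $\delta,\varepsilon\in(0,1)$. There are $\rho_0,C_0>0$ with the following property. Let $\rho\ge\rho_0$ and $0<\sigma\le e^{-C_0\rho}$. For every sufficiently large offset $H$ and then every sufficiently small $\eta$, the flow (3.1) satisfies the following with probability at least $1-\delta$.*

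*(a) For all sufficiently large $t$, each of $\max_c|W_{\pi(c)}-T_c|$, $\mathcal C$, $\mathcal I_{\rm abs}$, and $\mathcal I_{\rm norm}$ is at most $\varepsilon$.*

*(b) If Assumption 3.2 also holds, then for all $t\ge0$,*

$$|\theta(t)-\theta^*_\pi|\le Ke^{-\eta\kappa t}, \tag{3.4}$$

*and $\mathcal C+\mathcal I_{\rm abs}+\mathcal I_{\rm norm}=O(e^{-\eta\kappa t})$ as $t\to\infty$. The constant $\kappa>0$ depends on neither $\eta$ nor the initialization, while $K$ may depend on both.*

The convergence in (b) is exact at fixed positive $\sigma$ and $\eta$ and finite $H$. The mechanism is as follows. When the noise is small, the experts can match the value and slope of the target at every center, even under a router with collisions. What remains of the loss is the curvature that soft routing creates within clusters. Reducing this curvature brings the unused experts into play.

### 3.2 A Large Basin without the Offset

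The offset serves only to find the matching.

**Theorem 3.2 (Recovery from arbitrary experts).** *Consider the model without offset. Suppose that Assumptions 3.1 and 3.2 hold and that the centers are linearly independent. Let $\Gamma$ be any matrix for which some permutation $\pi$ satisfies $\Gamma_{\pi(c)}^\top\mu_c>\Gamma_i^\top\mu_c$ whenever $i\ne\pi(c)$. There are $\rho_0,\vartheta_0>0$, independent of $\sigma$, with the following property. If $R(0)=\rho\Gamma$ with $\rho_0\le\rho\le\vartheta_0/\sigma^2$, then the conclusions of Theorem 3.1(b) hold for every $W(0)$ and then all sufficiently small $\eta$.*

The teacher router has norm of order $\sigma^{-2}$. Theorem 3.2 thus allows initial routers that are much smaller than it and point in a different direction. Appendix A derives both theorems from six lemmas, which are proved in Appendix B.

## 4 Conclusion

Minimizing the squared loss can produce specialized, orthogonal, and additive experts from a random start, with one expert per cluster. The router first solves an assignment problem, then sharpens, and finally converges to the posterior.

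Our theorems need more assumptions on the data than the local theorem of Anonymous (2027), which holds at every noise level. The thresholds for $H$ and $\eta$ are not explicit, and we do not prove a polynomial bound on training time. Exact recovery without Assumption 3.2, high-probability recovery without the offset, and finite-sample guarantees remain open.

## A Theory of Global Recovery

Assumption 3.1 is in force throughout, and we relabel the experts so that $\pi$ is the identity. Constants $C$ may change between lines. They depend on the centers, the teachers, and the fixed quantities in each lemma. Except in Lemma A.6, they do not depend on $\rho$, $\sigma$, or $H$.

### A.1 The Reduced Loss and Notation

In the offset model, write the weights on the last coordinate as $\beta_i/H$ for the experts and $b_i/H$ for the router. From now on $W_i$, $R$, and $x$ refer to the first $d$ coordinates. Set

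$$F_i(x)=W_ix+\beta_i,\qquad z_i(x)=r_i^\top x+b_i,\qquad U_i=F_i-T_i,\qquad \phi=(R,b).$$

For affine maps and tuples of them, $|\cdot|$ is the norm of the coefficients. Let $L(W,\beta,R,b)$ be the loss of the *affine model* with experts $F_i$ and logits $z_i$. Then

$$\mathcal L=\mathbb E_\zeta L(W,\zeta\beta,R,\zeta b),\qquad\zeta\sim\mathcal N(1,\sigma^2/H^2). \tag{A.1}$$

The derivatives of $L$ grow polynomially in the parameters. Hence $\mathcal L\to L$ locally uniformly, with all derivatives, as $H\to\infty$.

Let $\mathcal O$ be the set of routers with distinct slopes $r_i$. Exponentials with distinct slopes are linearly independent over the polynomials. So on $\mathcal O$, both losses are strongly convex quadratics in $F$. The reduced losses $G=\min_FL$ and $G_H=\min_F\mathcal L$ are therefore smooth on $\mathcal O$. As $H\to\infty$, we have $G_H\to G$ in $C^2$ on compact subsets, and the optimal experts converge as well. The teacher router $\phi^*=(R^*,0)$ minimizes both. The *reduced flow* is

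$$\dot R=-\nabla_RG_H,\qquad \dot b=-H^2\nabla_bG_H. \tag{A.2}$$

It is the gradient flow for the norm $|\phi|_H^2=|R|^2+H^{-2}|b|^2$. We take $H\ge1$, so that $|\phi|_H\le|\phi|$.

The *linear model* is the model without offset. There $\beta=b=0$ are not trained, and $G_H=G$. Put $\varsigma=\sigma^2$ in the affine model and $\varsigma=\sigma$ in the linear model.

The margin of a router is $m=\min_{i\ne c}(z_c-z_i)(\mu_c)$. If $m>0$, then for $i\ne j$,

$$|r_i-r_j|\ge2m/\Delta_{\max},\qquad |b_i-b_j|\le M|r_i-r_j|. \tag{A.3}$$

Finally, fix a router direction $V=(v_i)$ with $v_i(\mu_c)=\mathbf 1\{i=c\}$. It exists by affine independence of the centers, or by linear independence in the linear model.

### A.2 Supporting Lemmas

The first three lemmas describe the three phases of the reduced flow.

**Lemma A.1 (The biases find the matching).** *Let $\mathcal G$ be a compact set of matrices with affinely independent rows for which the identity is the unique maximizer in (3.3). There are $m_0,\rho_1,C_0>0$ such that, if $\Gamma\in\mathcal G$, $\rho\ge\rho_1$, and $\sigma\le e^{-C_0\rho}$, then every solution of $\dot b=-\nabla_bG(\rho\Gamma,b)$ in the affine model reaches $m>m_0\rho/2$.*

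**Lemma A.2 (Sharpening lowers the loss).** *In either model, for every $A>0$ there are $m_A>0$ and $\vartheta_A\in(0,\Delta_{\min}^2]$ such that $|R|\le Am$ and $m_A\le m\le\vartheta_A/\sigma^2$ imply*

$$\varsigma^2e^{-3m}<G<\varsigma^2e^{-m},\qquad \partial_VG<-G,\qquad |U|<e^{-m/2},$$

*where $U$ is the error of the optimal experts.*

**Lemma A.3 (Descent approaches the teacher router).** *Let Assumption 3.2 hold, and fix $A'>0$ and $0<\vartheta<\Delta_{\min}^2/2$. In either model, for all sufficiently small $\sigma$, every centered router with $\sigma^2|R|\le A'$ and $\sigma^2m\ge\vartheta$ satisfies*

$$\langle\nabla G(\phi),\phi-\phi^*\rangle\ge e^{-\Delta_{\max}^2/\sigma^2}|\phi-\phi^*|^2. \tag{A.4}$$

*If $\sigma^2m=\vartheta$, it also satisfies $G>e^{-3m}$.*

The other three connect the reduced flow to the statements of the theorems.

**Lemma A.4 (A loss barrier around the teachers).** *Fix $\vartheta>0$ and a sufficiently small $\varepsilon'>0$. For all sufficiently small $\sigma$ and all $H\geq1$, we have $\mathcal L\ge\frac12e^{-\vartheta/\sigma^2}$ whenever $|U|=\varepsilon'$, for every router.*

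**Lemma A.5 (Expert error controls interaction).** *If $\sigma\le1$, $|U|\le1$, and $\mathcal L$ is below a positive constant, then $\mathcal C+\mathcal I_{\rm abs}+\mathcal I_{\rm norm}\le C|U|$.*

**Lemma A.6 (Tracking).** *Fix all quantities except $\eta$. Suppose that the reduced flow stays in $\mathcal O$ on $[0,t_*]$, where $t_*>0$. As $\eta\to0$, the state of (3.1) at time $t_*/\eta$ converges to the reduced router at time $t_*$ together with its optimal experts.*

### A.3 Proof of Theorems 3.1 and 3.2

*Proof.* The matrices $\Gamma$ with affinely independent rows and a unique maximizer in (3.3) form an open set of full measure. Choose a compact subset of probability at least $1-\delta/2$. Fix $\Gamma$ in it, and fix the initial experts. All requirements on $\rho$ and $\sigma$ below are uniform on this set. They are met by taking $C_0$ from Lemma A.1 and $\rho_0$ large.

**Step 1. Matching.** After time is rescaled by $H^2$, the flow (A.2) converges on bounded intervals to the bias flow of Lemma A.1, with $R$ frozen. So for large $H$, it reaches $m>m_0\rho/2$ at some time $t_1$, with $|R|\le2\rho|\Gamma|$. Thus $|R|\le A_0m$ at $t_1$ for a constant $A_0$. Set $A=4(A_0+|V|)$. Since $m(t_1)\le C\rho$ by (A.3), we have

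$$3m_A\le m(t_1)<\vartheta_A/\sigma^2. \tag{A.5}$$

**Step 2. Sharpening.** By (A.3), the centered routers covered by Lemma A.2 form a compact subset of $\mathcal O$. Its strict inequalities therefore hold for $G_H$ when $H$ is large. While the flow is in this set,

$$G_H<|\partial_VG_H|\le|V|\,|\dot\phi|_H,\qquad \dot G_H=-|\dot\phi|_H^2 .$$

Hence $\ell=\log(\varsigma^2/G_H)$ satisfies $\dot\ell\ge|\dot R|/|V|$ and $m<\ell<3m$. It follows that

$$|R(t)|\le(A_0+|V|)\ell(t)<Am(t),\qquad m(t)>m(t_1)/3\ge m_A.$$

The flow cannot stay in the set forever, because $\dot G_H\le-G_H^2/|V|^2$ and $G_H$ has a positive minimum there. So at some time $t_2>t_1$,

$$m=\vartheta_A/\sigma^2,\qquad |R|\le Am,\qquad G_H<e^{-\vartheta_A/\sigma^2},\qquad |U|<e^{-\vartheta_A/(2\sigma^2)}. \tag{A.6}$$

**Step 3. Part (a).** By Lemma A.6, for small $\eta$ the joint flow satisfies the bounds in (A.6) on the loss and on $|U|$ at time $t_2/\eta$. Its loss never increases. Lemma A.4 with $\vartheta=\vartheta_A/2$ then keeps $|U|<\varepsilon'$ at all later times. Choosing $\varepsilon'$ small and applying Lemma A.5 gives (a).

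**Step 4. Convergence of the reduced flow.** Now let Assumption 3.2 hold. By (A.3) and (A.6), $\sigma^2|\phi(t_2)-\phi^*|\le A_1$ for a constant $A_1$. Apply Lemma A.3 with $A'=A_1+\sigma^2|R^*|+1$ and $\vartheta=\vartheta_A/4$.

The region in that lemma is compact and convex, lies in $\mathcal O$, and contains $\phi^*$. Since $\nabla(G_H-G)$ vanishes at $\phi^*$, convergence in $C^2$ gives (A.4) for $G_H$, with half the constant, once $H$ is large. The strict bound $G>e^{-3m}$ also transfers.

Within the region, $|\phi-\phi^*|_H$ therefore decreases exponentially. This rules out reaching $\sigma^2|R|=A'$. Reaching $\sigma^2m=\vartheta$ would require $G_H>e^{-3\vartheta_A/(4\sigma^2)}$, contrary to (A.6). Hence $\phi(t)\to\phi^*$.

**Step 5. Part (b).** Consider the Hessian of $\mathcal L$ at $\theta^*$ on the centered parameter space. Its expert block is positive definite. Its Schur complement is the Hessian of $G_H$, which is positive definite by Step 4. Thus $\nabla^2\mathcal L\succeq\kappa I$ on a ball around $\theta^*$, for some $\kappa>0$.

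A small sublevel set inside this ball is invariant under (3.1) for every $\eta$. By Step 4 and Lemma A.6, the joint flow enters it when $\eta$ is small. There,

$$\tfrac{d}{dt}\big(\mathcal L-\mathcal L(\theta^*)\big)\le-\eta|\nabla\mathcal L|^2\le-2\eta\kappa\big(\mathcal L-\mathcal L(\theta^*)\big).$$

Strong convexity gives (3.4), and Lemma A.5 gives the remaining bounds.

**Step 6. Probability.** Every initialization with $\Gamma$ in the chosen compact set succeeds for all large $H$ and then all small $\eta$. Applying Fatou's lemma twice along sequences gives

$$\liminf_{H\to\infty}\ \liminf_{\eta\to0}\ \mathbb P(\text{success})\ge1-\delta/2.$$

This proves Theorem 3.1.

For Theorem 3.2, let $m(\Gamma)>0$ be the margin of $\Gamma$, and take $t_1=0$ and $A_0=|\Gamma|/m(\Gamma)$. For large $\rho_0$ and small $\vartheta_0$, condition (A.5) holds, and $\sigma^2\le\vartheta_0/\rho_0$ is as small as needed. Steps 2, 4, and 5 then apply in the linear model. □

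## B Proofs of the Supporting Lemmas

### B.1 Proof of Lemma A.1

*Proof.* **Step 1. Coordinates adapted to the matching.** Choose $m_0>0$ such that, on $\mathcal G$, the identity beats every other permutation in (3.3) by at least $Nm_0$. The complete directed graph with edge lengths $(\Gamma_c-\Gamma_i)^\top\mu_c-m_0$ from $c$ to $i$ has no negative cycle. Shortest-path distances therefore give bounded numbers $b_i^\circ$ such that

$$K_{ci}(x)=\exp\big(\rho(\Gamma_i-\Gamma_c)^\top x+\rho(b_i^\circ-b_c^\circ)\big)$$

satisfies $K_{ci}(\mu_c)\le\omega:=e^{-m_0\rho}$ for $i\ne c$. Also $K_{cc}\equiv1$.

Put $a_i=e^{b_i-\rho b_i^\circ}$ and $P_i=a_iF_i$. The residual on cluster $c$ is $E_c(x)/N_c(x)$, where

$$E_c(x)=\sum_iK_{ci}(x)\big(P_i(x)-a_iT_cx\big),\qquad N_c(x)=\sum_ia_iK_{ci}(x).$$

Minimizing the loss over affine $P$ extends $G$ to a function $G(a)$ of all nonzero $a\ge0$. It is homogeneous of degree zero. Write $K_{ci}=K_{ci}(\mu_c)$ and $n_c(a)=N_c(\mu_c)$. On the closed probability simplex $\Sigma$, we have $e^{-C\rho}\le n_c\le1$ and $a_c\le n_c$.

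**Step 2. The loss is a curvature term.** Let $\mathcal J_c$ take the first-order Taylor polynomial at $\mu_c$. On tuples of affine maps, the operator

$$\mathcal KP=\Big(\mathcal J_c\sum_iK_{ci}(\cdot)P_i\Big)_c$$

equals $I+O(\rho\omega)$, so it is invertible. Hence a unique $P(a)$ solves $\mathcal J_cE_c=0$ for all $c$, and it is linear in $a$. With this choice, define

$$Q_c(a)=\nabla^2E_c(\mu_c),\qquad \Phi_c(a)=|Q_c(a)|^2/n_c(a)^2,\qquad\Phi=\sum_c\Phi_c .$$

Both $Q_c$ and $n_c$ are linear in $a$.

On cluster $c$, write $x=\mu_c+\sigma\xi$. Parameterize a general $P$ as $P(a)+\sigma^2\mathcal K^{-1}q$, where $q_c$ is affine in $\xi$ and $|q|$ measures its coefficients in $\xi$. The added term has coefficients $O(\sigma|q|)$ in $x$. Taylor's theorem gives, uniformly on $\Sigma$,

$$\frac{E_c(x)}{\sigma^2N_c(x)}=\frac{q_c(\xi)+\frac12Q_c(a)[\xi,\xi]}{n_c(a)}+O\big(\sigma e^{C\rho}(1+|q|)\big)$$

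in Gaussian $L^2$, together with first derivatives in $a$. Indeed, the remainders are dominated by polynomials in $|\xi|$ times $e^{C\rho\sigma|\xi|}$, and $\rho\sigma\le1$.

Both sides are affine in $q$, and the leading map $q\mapsto(q_c/n_c)_c$ is bounded below. For large $C_0$, the least-squares problem in $q$ is therefore nondegenerate, and $G$ is $C^1$ up to the boundary of $\Sigma$. Its minimizer is within $\sigma e^{C\rho}$ of the minimizer for the leading term. Since $\min_{q_c}\mathbb E|q_c+\frac12Q_c[\xi,\xi]|^2=\frac12|Q_c|^2$, the envelope theorem gives

$$\big\|4N\sigma^{-4}\nabla G-\nabla\Phi\big\|_1\le\sigma e^{C\rho}\le\omega^2\quad\text{on }\Sigma. \tag{B.1}$$

**Step 3. Three inequalities.** First, if $\alpha>0$ satisfies $K_{ci}\alpha_i/\alpha_c=O(\omega)$ for all $i\ne c$, then

$$\Phi_c(\alpha)=O(\rho^4\omega^2). \tag{B.2}$$

To see this, put $U_i=P_i(\alpha)/\alpha_i-T_i$, so that

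$$E_c/\alpha_c=U_c+\sum_{i\ne c}(\alpha_i/\alpha_c)K_{ci}(\cdot)(U_i+T_i-T_c).$$

The equations $\mathcal J_cE_c=0$ give $|U|=O(\rho\omega)$. Differentiating twice gives $|Q_c(\alpha)|/\alpha_c=O(\rho^2\omega)$, and $n_c(\alpha)\ge\alpha_c$.

Second, for all $a\in\Sigma$ and $i\ne c$,

$$K_{ci}\,n_i(a)/n_c(a)\le C\rho^{-2}\sqrt{\Phi_c(a)}. \tag{B.3}$$

By affine independence of the rows of $\Gamma$, there is a vector $w$ with $|w|\le C/\rho$ and $\rho(\Gamma_j-\Gamma_c)^\top w=\mathbf 1\{j=i\}$ for all $j$. Then

$$Q_c[w,w]=K_{ci}\cdot(P_i-a_iT_c)(\mu_c+2w).$$

By Assumption 3.1, we can choose $v\in\operatorname{range}(T_i)$ with $v^\top T_i\mu_i=0$ and $v^\top T_i\mu_c=1$. Apply $v^\top$ to the equations $\mathcal KP=(\mathcal J_j[N_jT_j])_j$. The right side is zero for $j\ne i$ and equals $n_iv^\top T_i$ for $j=i$. Hence $v^\top P_i=n_i(v^\top T_i+O(\rho\omega))$. This gives $v^\top Q_c[w,w]=K_{ci}n_i(1+O(1/\rho))$, which proves (B.3).

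Third, put $\lambda_c=n_c(\alpha)/n_c(a)$. Linearity of $Q_c$ and $n_c$ gives

$$\alpha\cdot\nabla\Phi_c(a)=2\lambda_c\left(\Big\langle\frac{Q_c(a)}{n_c(a)},\frac{Q_c(\alpha)}{n_c(\alpha)}\Big\rangle-\Phi_c(a)\right)\le\lambda_c\big(\Phi_c(\alpha)-\Phi_c(a)\big). \tag{B.4}$$

**Step 4. A limit point of the bias flow.** The flow is $\dot b_i=-a_i\partial_iG(a)$. Its velocity is a continuous function of $\bar a=a/\sum_ja_j\in\Sigma$. So the velocity is bounded and uniformly continuous in time. It is also square integrable, since $G\ge0$, and therefore tends to zero. We claim that some limit point of $\bar a(t)$, again denoted $a$, satisfies

$$a_i\partial_iG(a)=0\ \text{ for all }i,\qquad \sum_i\partial_iG(a)\ge0. \tag{B.5}$$

The first condition holds at every limit point. Suppose that the second fails at all of them. By compactness, there is $\lambda>0$ such that eventually

$$\frac d{dt}\sum_i\frac1{a_i}=\frac{\sum_i\partial_iG(\bar a)}{\sum_ja_j}\le-\frac{\lambda}{\sum_ja_j}.$$

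Then every $a_i$ is bounded away from zero. Since $\sum_ib_i$ is conserved, every $a_i$ is also bounded above. Thus $\sum_i1/a_i\to-\infty$, a contradiction.

**Step 5. This limit point implements the matching.** Let $a$ satisfy (B.5), and order the indices so that $n_1\le\dots\le n_N$. We prove by induction on $k$ that

$$K_{ki}n_i\le C\omega n_k\quad\text{for all }i\ne k. \tag{B.6}$$

Suppose this holds for all indices $c<k$. For those indices, $n_c-a_c\le\sum_{i\ne c}K_{ci}n_i\le C\omega n_c$. Hence $a_c\ge n_c/2>0$, and so $\partial_cG(a)=0$.

Set $\alpha_i=\min(n_i,n_k)$. Then $\alpha\cdot\nabla G(a)=n_k\sum_i\partial_iG(a)\ge0$. Moreover, $K_{ci}\alpha_i/\alpha_c\le C\omega$ for all $i\ne c$. For $c<k$ this is the induction hypothesis, and for $c\ge k$ it follows from $\alpha_i\le\alpha_c$. In particular, $\lambda_c\le2$ for all $c$, while $\lambda_k\ge1$. By (B.1), (B.4), and (B.2),

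$$\Phi_k(a)\le\sum_c\lambda_c\Phi_c(a)\le\sum_c\lambda_c\Phi_c(\alpha)+\omega^2\le C\rho^4\omega^2.$$

Now (B.3) gives (B.6).

After $N$ steps, all $a_c$ are positive and $K_{ci}a_i/a_c\le C\omega$ for $i\neq c$. The margin at $a$ is thus at least $m_0\rho-\log C>m_0\rho/2$. Since $a$ is a limit point, the flow reaches $m>m_0\rho/2$ in finite time. □

### B.2 Proof of Lemma A.2

*Proof.* We take $m_A$ large and $\vartheta_A$ small. Since $\sigma^2\le\vartheta_A/m_A$, both $\omega=e^{-0.9m}$ and $\tau=\sigma+m^{-1}+\sigma^2m$ are then as small as we wish.

**Step 1. Projections within clusters.** For a function $u(c,x)$, let $\|u\|$ be its $L^2$ norm under the data distribution, and set $\|u\|_*=\|u\|+\|\nabla u\|+\|\nabla^2u\|$. A subscript $c$ denotes conditioning on cluster $c$. Let $\Pi$ project, separately on each cluster, onto affine maps in the affine model and onto linear maps in the linear model.

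Let $u_{\ge2}$ be the part of $u$ of Hermite degree at least two, so that $\|u_{\ge2}\|_c\le\sigma^2\|\nabla^2u\|_c$. The remaining part is $\mathbb E_cu+(\mathbb E_c\nabla u)(x-\mu_c)$. In the affine model, $\Pi^\perp u=u_{\ge2}$. In the linear model, $\Pi1=\mu_c^\top x/(M^2+\sigma^2)$, and so

$$\|\Pi^\perp u\|_c^2=\|u_{\ge2}\|_c^2+\frac{\sigma^2}{M^2+\sigma^2}\big|\mathbb E_cu-(\mathbb E_c\nabla u)\mu_c\big|^2. \tag{B.7}$$

In both models,

$$|\Pi u|\le C\min\{\|u\|_*,\|u\|/\sigma\},\qquad\|\Pi^\perp u\|\le C\varsigma\|u\|_*.$$

**Step 2. The optimal residual.** On cluster $c$, let $B_{ci}=e^{z_i-z_c}$ and define

$$e^0=\sum_{i\ne c}s_i(T_i-T_c)x,\qquad f=\sum_{i\ne c}B_{ci}(T_i-T_c)x,\qquad \mathcal SU=\sum_is_iU_i=U_c+\mathcal EU,$$

where $\mathcal EU=\sum_{i\ne c}s_i(U_i-U_c)$. The residual is $e^0+\mathcal SU$.

For $i\ne c$, the $L^8$ norm of $B_{ci}$ on cluster $c$ is at most $e^{-m+16A^2\sigma^2m^2}\le e^{-0.95m}$. Also $s_i\le B_{ci}$ and $B_{ci}-s_i=B_{ci}\sum_{j\ne c}s_j$. Each derivative in $x$ or along $V$ costs a factor of at most $Cm(1+|x|)$. Hölder's inequality therefore gives

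$$\|\mathcal EU\|_*\le\omega|U|,\qquad \|f\|_*+\|\partial_Vf\|_*\le\omega,\qquad\|e^0-f\|_*+\|\partial_V(e^0-f)\|_*\le\omega^2.$$

The first bound also holds for $(\partial_V\mathcal E)U$.

Let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal S$. We claim that

$$\|\mathcal P^\perp u-\Pi^\perp u\|\le C\varsigma\omega\|u\|_*,\qquad \mathcal Pu=\mathcal SU\ \text{ with }|U|\le C\|u\|_*. \tag{B.8}$$

Since $\Pi\mathcal S=I+O(\omega)$ on coefficients, there is $U'$ with $\Pi\mathcal SU'=\Pi u$ and $|U'|\le C\|u\|_*$. Then $w=u-\mathcal SU'$ equals $\Pi^\perp u-\Pi^\perp\mathcal EU'$. Writing $\mathcal Pw=\mathcal SU''$, we have

$$|U''|\le C\|\mathcal Pw\|/\sigma,\qquad\|\mathcal Pw\|^2=\langle w,\Pi^\perp\mathcal EU''\rangle\le C\varsigma\omega\|w\|\,|U''|.$$

Thus $\|\mathcal Pw\|\le C\omega\|w\|\le C\varsigma\omega\|u\|_*$, and (B.8) follows.

The optimal residual is $e=\mathcal P^\perp e^0$. By (B.8), the optimal experts have $|U|\le C\omega<e^{-m/2}$. With these experts held fixed in $\partial_Vy$, we also get, in $L^2$,

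$$e=\Pi^\perp f+O(\varsigma\omega^2),\qquad\mathcal P^\perp\partial_Vy=\Pi^\perp\partial_Vf+O(\varsigma\omega^2). \tag{B.9}$$

**Step 3. The leading term.** Fix $i\ne c$. Write $B=B_{ci}$, $\bar B=\mathbb E_cB$, $r=r_i-r_c$, and $k=\sigma|r|$. By (A.3), $|r|$ is comparable to $m$. The Hermite expansion gives $\|B_{\ge2}\|_c^2=\bar B^2(e^{k^2}-1-k^2)$.

Let $p$ be a polynomial of degree at most two with bounded coefficients and $p(\mu_c)=0$. Then

$$\|\Pi^\perp(Bp)\|_c\le C\tau\|\Pi^\perp B\|_c. \tag{B.10}$$

To check this, note that weighting the Gaussian by $B$ or $B^2$ shifts its mean by $O(\sigma^2m)$.

- If $k\le1$, then $\|(Bp)_{\ge2}\|_c\le C\sigma^2\bar B(m^2\sigma+m)\le C\tau\|B_{\ge2}\|_c$.
- If $k\ge1$, then $\|Bp\|_c\le C\tau\|B\|_c\le C\tau\|B_{\ge2}\|_c$.
- In the linear model, the intercept in (B.7) is $\bar B(1-r^\top\mu_c)\ge m\bar B$ for $B$. For $Bp$ it is $\mathbb E_c[Bp](1-r^\top\mu_c)-\mathbb E_c[B\nabla p]\mu_c$, whose magnitude is at most $C\tau$ times as large.

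Let $Z=\max_{i\ne c}\|\Pi^\perp B_{ci}\|_c$. The pair attaining the margin has $\bar B\ge e^{-m}$, so $\varsigma e^{-m}/C\le Z\le C\varsigma\omega$. In particular, $\varsigma\omega^2\le C\tau Z$.

For each $c$, the vectors $(T_i-T_c)\mu_c$ with $i\ne c$ are linearly independent, because the teachers are orthogonal and $T_i\mu_c\ne0$. Applying (B.10) to $(T_i-T_c)(x-\mu_c)$ shows that $\|\Pi^\perp f\|$ is comparable to $Z$. By (B.9), $G=\frac12\|e\|^2$ is comparable to $Z^2$. This gives both bounds on $G$.

Finally, $\partial_Vf+f=\sum_{i\ne c}B_{ci}(v_i-v_c+1)(T_i-T_c)x$, and each polynomial factor vanishes at $\mu_c$. The envelope theorem, (B.9), and (B.10) give

$$\partial_VG=\langle e,\mathcal P^\perp\partial_Vy\rangle=-(2+O(\tau))G<-G.\qquad\square$$

### B.3 Proof of Lemma A.3

*Proof.* Suppose that one of the two claims fails along a sequence with $\sigma\to0$. We compare the exponential orders of the positive and negative terms in (A.4).

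**Step 1. Exponential rates.** Put $h_i=z_i-z_i^*$ and $\nu=|\phi-\phi^*|$, so that $0<\nu\le C/\sigma^2$. Pass to a subsequence along which $\sigma^2z_i$ converges to an affine function $f_i$ and

$$-\sigma^2\log\big(|h_i-h_j|/\nu\big)\to\gamma_{ij}\in[0,\infty].$$

Since the routers are centered, some $\gamma_{ij}$ is zero. Define

$$u_i=\max_jf_j-f_i,\qquad D_i(x)=\tfrac12|x-\mu_i|^2,\qquad\chi_i=D_i-u_i .$$

Each $u_i$ is convex and nonnegative. It vanishes near $\mu_i$ and is positive at the other centers. Since $\sigma^2(h_i-h_j)\to\chi_i-\chi_j$,

$$\gamma_{ij}=0\quad\text{unless }\chi_i\equiv\chi_j. \tag{B.11}$$

We say that $e^{-(\psi+o(1))/\sigma^2}$ has *rate* $\psi$. Throughout, $a$ denotes the index of a center nearest to $x$. Locally uniformly in $x$, the input density has rate $D_a$, the weight $s_i$ has rate $u_i$, and the teacher weight $s_i^*$ has rate $D_i-D_a$.

After division by the appropriate power of $\nu$, every integrand below is at most a fixed polynomial in $|x|$ times the density. So the tails are negligible, and each integral has rate at least the minimum of its pointwise rates.

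**Step 2. Positive and negative terms.** A dot denotes the derivative along $\phi-\phi^*$, and $h_{ij}=h_i(x)-h_j(x)$. We have

$$s_i-s_i^*=\sum_jX_{ij},\qquad \dot s_i=\sum_jY_{ij},\qquad X_{ij}=s_is_j^*-s_js_i^*,\qquad Y_{ij}=s_is_jh_{ij}.$$

Both $X_{ij}$ and $Y_{ij}$ have the sign of $h_{ij}$, and $|X_{ij}|=\max(s_is_j^*,s_js_i^*)(1-e^{-|h_{ij}|})$. For $e^0=\sum_i(s_i-s_i^*)T_ix$, orthogonality gives

$$\langle e^0,\dot e^0\rangle=\sum_i|T_ix|^2\sum_{j,k}X_{ij}Y_{ik}. \tag{B.12}$$

The diagonal terms satisfy $X_{ic}Y_{ic}\ge s_c^*s_cs_i^2h_{ic}^2/(1+|h_{ic}|)$. On any fixed ball, the integral of $|T_ix|^2h_{ic}^2$ is at least a constant times $|h_i-h_c|^2$. So the diagonal terms have total expectation at least $\nu^2e^{-(J+o(1))/\sigma^2}$, where

$$J=\min_{x,\,c\ne i}J_{ci}(x)\in(0,\infty),\qquad J_{ci}=D_c+u_c+2u_i+2\gamma_{ci}.$$

A negative term in (B.12) is $X_{ic}Y_{ik}$ or $X_{ik}Y_{ic}$ at a point where $h_c<h_i<h_k$. There $s_cs_i^*\le s_is_c^*$, so either product has magnitude at most $s_c^*s_i^2s_k|h_{ic}h_{ik}|$. The negative terms are therefore exponentially smaller than the diagonal ones if, for distinct $c,i,k$,

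$$I:=D_c+2u_i+u_k+\gamma_{ci}>J\quad\text{wherever }\chi_c\le\chi_i\le\chi_k. \tag{B.13}$$

**Step 3. Three geometric facts.**

*(F1) If $D_a(x)\le J$, then $u_a(x)=0$.* Otherwise some $x'\ne x$ on the segment from $\mu_a$ to $x$ has $u_a=u_i=0$ for some $i\ne a$. There $D_i>D_a$. By (B.11), $J_{ai}(x')=D_a(x')<J$, a contradiction.

*(F2) For every pair, $J\le\Delta_{ci}^2/8+2\gamma_{ci}$.* Any three of the $D_j$ sum to at least $\Delta_{\min}^2/2>3\Delta_{\max}^2/8$. So at most two of them are at most $\Delta_{\max}^2/8$ at any point. In particular, $c$ and $i$ are nearest at the midpoint of $\mu_c$ and $\mu_i$. If $J>\Delta_{ci}^2/8$, then (F1) gives $u_c=u_i=0$ there, and evaluating $J_{ci}$ proves the claim.

It follows that $J\le\Delta_{\max}^2/8$. Call $j$ *near* at $x$ if $D_j(x)\le J$, and *far* otherwise. At most two indices are near.

*(F3) If $j$ is far, then $D_a+2u_j\ge J$.* Otherwise $u_a=0$ by (F1), and $\chi_j>J-u_j>\chi_a$. Then $J_{aj}=D_a+2u_j<J$, a contradiction.

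**Step 4. Proof of (B.13).** Suppose that $I\le J$ at such a point $x$. Then $c$ is near.

*Case 1: $i$ is near.* Then $k$ is far. Let $o$ be the midpoint of $\mu_c$ and $\mu_i$, so that

$$\tfrac12(D_c+D_i)=\Delta_{ci}^2/8+\tfrac12|x-o|^2.$$

If $\gamma_{ci}=0$, then (F2) forces $x=o$ and $D_c=J$, and hence $u_k=0$. If $\gamma_{ci}>0$, then $\chi_c=\chi_i$, so $D_i\le D_c+u_i$. Now (F2) and (F3) give

$$J\le D_c+\tfrac12u_i+2\gamma_{ci}-\tfrac12|x-o|^2,\qquad J\le D_c+2u_k.$$

The right sides sum to at most $2I-\frac12|x-o|^2$, so both inequalities are equalities.

In either case, $x=o$ and $D_c+2u_k=J$. Move slightly from $o$ toward a zero of $u_k$ that lies off the bisector of $\mu_c$ and $\mu_i$. By convexity, $u_k$ does not increase. Meanwhile $\min(D_c,D_i)$ strictly decreases, and $k$ remains far. This contradicts (F3).

*Case 2: $i$ is far.* Comparing $I\le J$ with (F3) shows that $c$ is nearest, $u_k=0$, and $D_c+2u_i=J$. By (F1), $u_c=0$. Also

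$$D_k=\chi_k\ge\chi_i>J-u_i\ge D_c=\chi_c.$$

Hence $\gamma_{ck}=0$ and $J\le J_{ck}=D_c$. We conclude that $D_c=J$, that $u_c=u_i=u_k=0$, and that $k$ is far.

Suppose first that $c$ is the only nearest index. By (F1), the affine functions $f_i-f_c$ and $f_k-f_c$ are nonpositive on the ball $\{D_c\le J\}$ near $x$. They vanish at $x$. So they equal $\lambda_i$ and $\lambda_k$ times $x'\mapsto(x-\mu_c)^\top(x'-x)$, with $\lambda_i,\lambda_k\ge0$. The positive margin at $\mu_i$ gives $\lambda_i>\lambda_k$. The margin at $\mu_k$ gives the reverse, a contradiction.

Suppose next that $c'$ is also nearest, and let $o$ be the midpoint of $\mu_c$ and $\mu_{c'}$. Measure lengths in units of $\Delta_{\min}$. Then $|x-\mu_c|=\sqrt{2J}\ge1/2$. By (F1), $u_k$ vanishes on the ball of radius $1/2$ about $\mu_k$. By convexity, it vanishes on the segment from $x$ to any point $x'$ of that ball.

Applying (F3) on this segment near $x$ gives $(x-\mu_a)^\top(x'-x)\ge0$ for $a\in\{c,c'\}$. Minimizing over $x'$ and then averaging over $a$ yields

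$$(x-o)^\top(\mu_k-x)\ge1/4.$$

However, Assumption 3.2 gives $|x-o|^2=2J-\Delta_{cc'}^2/4<1/12$ and $|\mu_k-o|^2<13/12$. So the left side is at most

$$|x-o|\big(|\mu_k-o|-|x-o|\big)<(\sqrt{13}-1)/12<1/4.$$

This proves (B.13). Hence $\mathbb E\langle e^0,\dot e^0\rangle\ge\nu^2e^{-(J+o(1))/\sigma^2}$.

**Step 5. The optimal experts contribute a smaller term.** We have $s_a^*\ge1/N$ and $s_a^*(s_j-s_j^*)=X_{ja}+s_j^*\sum_kX_{ak}$. Therefore

$$|s-s^*|+|\dot s|\le C\sum_{j\ne a}(s_j+s_j^*)|h_{ja}|.$$

After division by $\nu$, the $j$-th term has rate at least $\psi=\gamma_{aj}+\min(u_j,D_j-D_a)$.

We claim that $D_a+2\psi\ge J$, with strict inequality at $\mu_a$. We may assume $D_a\le J$ and $\gamma_{aj}<\infty$.

- For the first branch of the minimum, (F1) gives $D_a+2\psi=J_{aj}\geq J$. This function strictly decreases when $x$ moves slightly from $\mu_a$ toward $\mu_j$, so it exceeds $J$ at $\mu_a$.
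- For the second branch, $D_a+2\psi\ge D_j+2\gamma_{aj}\ge\Delta_{aj}^2/8+2\gamma_{aj}\ge J$ by (F2). The middle inequality is strict at $\mu_a$.

It follows that $D_a+\psi>J/2$ everywhere. So $(1+|x|)(|s-s^*|+|\dot s|)/\nu$ has $L^2$ norm of rate at least $J/2$, and $L^1$ norm of rate strictly greater than $J/2$.

On the ball of radius $\sigma$ about $\mu_c$, the weight $1-s_c$ is exponentially small. Hence $\|\mathcal SU\|\ge\sigma|U|/C$, where $\mathcal SU=\sum_is_iU_i$. The optimal experts satisfy

$$\|\mathcal SU\|^2=-\mathbb E\langle\mathcal SU,e^0\rangle\le C|U|\,\mathbb E\big[(1+|x|)|e^0|\big].$$

Polynomial weights do not change rates. Thus $|U|/\nu$ has rate strictly greater than $J/2$, and in particular $|U|\to0$. By the envelope theorem and Cauchy–Schwarz,

$$\langle\nabla G,\phi-\phi^*\rangle=\mathbb E\Big\langle e^0+\mathcal SU,\ \dot e^0+\sum_i\dot s_iU_i\Big\rangle\ge\nu^2e^{-(J+o(1))/\sigma^2}.$$

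Since $J\le\Delta_{\max}^2/8$, inequality (A.4) holds eventually.

Applying Cauchy–Schwarz to the same inner product gives $2G\ge\|e^0+\mathcal SU\|^2\ge\nu^2e^{-(J+o(1))/\sigma^2}$. If $\sigma^2m=\vartheta$ along the sequence, then some pair has $u_i(\mu_c)=\vartheta<D_i(\mu_c)$. For that pair, $\chi_i\not\equiv\chi_c$. Hence $\nu\to\infty$ and $J\le J_{ci}(\mu_c)=2\vartheta$, so $G>e^{-3m}$ eventually. Both claims thus hold along the subsequence, a contradiction. □

### B.4 Proof of Lemma A.4

*Proof.* In (A.1), $\zeta\in[1/2,2]$ with probability at least $1/2$. It therefore suffices to show that $L\ge e^{-\vartheta/\sigma^2}$ when $\varepsilon'/2\le|U|\le2\varepsilon'$. Suppose this fails along a sequence with $\sigma\to0$ and $U\to U^\infty\ne0$.

Take an open ball about $\mu_c$, of radius at most $\sqrt\vartheta$, on which $|T_cx|\ge|T_c\mu_c|/2$. The input density there is at least $e^{-\vartheta/(2\sigma^2)}/C$. So along a subsequence, $y\to T_cx$ almost everywhere on the ball. Projecting onto $\operatorname{range}(T_c)$ gives $\limsup(1-s_c)\le C\varepsilon'<1/4$ almost everywhere. Since the logits are affine, eventually $z_i-z_c\le-1$ for $i\ne c$ on each compact subset of the ball.

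Along a further subsequence, each $B_{ci}=e^{z_i-z_c}$ therefore converges on the ball, either to zero or to an exponential of an affine function. The margin is eventually at least one. By (A.3), the limiting slopes are nonzero and distinct. Now pass to the limit in

$$(y-T_cx)/s_c=U_c+\sum_{i\ne c}B_{ci}(F_i-T_c).$$

Linear independence of exponentials gives $U_c^\infty=0$ for every $c$, a contradiction. □

### B.5 Proof of Lemma A.5

*Proof.* The output of expert $i$ differs from $T_ix$ by at most $|U|(|x|+|\zeta|)$, where $\zeta=0$ in the linear model. With (3.2) and orthogonality, this gives $\mathcal I_{\rm abs}\le C|U|$.

For the cosine we compare normalized outputs, as in Anonymous (2027). The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$ gives

$$\mathcal C\le C|U|\max_i\mathbb E\frac{|x|+|\zeta|}{|T_ix|}.$$

Each $T_i$ has rank at least two, and $T_i\mu_c\ne0$. So $|T_ix|\ge|Px|/C$ for an orthogonal projection $P$ onto a plane with $P\mu_c\ne0$. On cluster $c$, the density of $Px$ is bounded near zero uniformly in $\sigma$. Hence $\mathbb E|T_ix|^{-3/2}\le C$, and Hölder's inequality gives $\mathcal C\le C|U|$.

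Finally, let $g_i$ be the contribution of expert $i$. Then

$$\sum_i\delta_{i,c}=\mathbb E_c\Big[\tfrac12\sum_i|g_i|^2-\langle y-T_cx,y\rangle\Big]\ge\frac{\|y\|_c^2}{2N}-\|y-T_cx\|_c\|y\|_c .$$

This is at least $1/C$ when the loss is small, because $\|T_cx\|_c\ge|T_c\mu_c|>0$. Thus $\mathcal I_{\rm norm}\le C\,\mathcal I_{\rm abs}$. □

### B.6 Proof of Lemma A.6

*Proof.* Work in the original coordinates of (3.1), and let $\widehat W(R)$ denote the optimal experts. Take a compact neighborhood of the reduced trajectory inside $\mathcal O$. While the router stays there, $\mathcal L$ is uniformly strongly convex in $W$. Since the loss decreases, $W$ is bounded and $|\dot R|\le C\eta$. Therefore

$$\tfrac d{dt}|W-\widehat W(R)|\le-|W-\widehat W(R)|/C+C\eta,$$

which gives $|W-\widehat W(R)|\le C(e^{-t/C}+\eta)$.

By the envelope theorem, $\dot R$ differs from $\eta$ times the reduced velocity by at most $C\eta|W-\widehat W(R)|$. This error integrates to $O(\eta)$ over $[0,t_*/\eta]$. Grönwall's inequality keeps the router at time $t$ within $O(\eta)$ of the reduced router at time $\eta t$. For small $\eta$ it thus never leaves the neighborhood on this interval, and the claim follows. □
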